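# Feasibility-Preserving Robust Control Barrier Functions using Pessimistic Uncertainty Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper presents an estimator-based safety filter for nonlinear control affine systems with bounded inputs. The uncertainty may be matched or unmatched, and its magnitude and rate are bounded in the Euclidean norm. Existing filters tighten the control barrier function (CBF) constraint by an estimation-error bound, which can make it infeasible. We instead bias the estimator toward the unsafe side and evaluate the constraint at the estimate. For a single smooth barrier with a nondegenerate boundary, this gives a quadratic program with one affine safety constraint. With exact measurements and finite gains, the program is always feasible if the barrier condition is feasible for *known* uncertainty. It keeps the system safe within a convex operating region, given an initial margin that then vanishes as the gain grows. Measurement noise of size $\varepsilon$ requires a slack of order only $\varepsilon^2$ in the barrier condition, although the estimation error bound is of order $\sqrt\varepsilon$. In the worst case, no deterministic causal controller works with a smaller order. The method covers high-order CBFs whose input and disturbance relative degrees differ by one, where it replaces a second-order cone program, and triangular systems with any difference.

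**Index Terms**—Control barrier functions, input constraints, measurement noise, robust control, uncertainty estimation

## I. Introduction

Autonomous systems must respect safety constraints despite inexact models, noisy sensors, and limited actuators. These difficulties interact, since the control effort set aside to cover what is unknown may exceed what the actuators can deliver.

Control barrier functions (CBFs) express safety as set invariance and enforce it through a quadratic program (QP) [2]. Robust CBFs guard against the largest admissible uncertainty [3]. Disturbance observers reduce this conservatism by guarding only against the estimation error [4], [5]. State estimation errors are treated similarly in [6]–[8], and [9] enforces the CBF inequality over the exact set of possible states. The tightened constraint can be infeasible even when the original one is feasible. Recent works restore feasibility with additional barriers for a single unconstrained input [10], with a backup controller [11], or by recomputing the safe set for the estimator dynamics [12].

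High-order CBFs (HOCBFs) [13] meet a further difficulty when the uncertainty reaches the constraint before the input does. Daş and Burdick [1] combined an uncertainty estimator with CBFs [1, Thms. 3–4] and with HOCBFs [1, Thm. 5]. Their HOCBF theorem allows the input relative degree (IRD) to exceed the disturbance relative degree (DRD) by at most one, and it leads to a second-order cone program (SOCP). All three conditions contain robustifying terms that persist at every finite estimator gain, and their feasibility is assumed. Unmatched disturbances at higher relative degrees have since been handled without estimation by recursive bounds [14] and by backstepping [15].

We ask how much *reserve*, meaning slack in the barrier condition for known uncertainty, is needed when the uncertainty must be estimated. We consider one smooth barrier with a nondegenerate boundary, Euclidean uncertainty bounds, and trajectories in a convex operating region. Our contributions are:

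1. We introduce a pessimistic estimator for which the safety constraint is affine and contains no estimation-error bound. Given an initial margin, the reserve needed for feasibility and safety is zero with exact measurements and $O(\varepsilon^2)$ with noise of size $\varepsilon$ (Theorem 1).
2. We obtain a QP with this guarantee for HOCBFs with $\mathrm{IRD}-\mathrm{DRD}\le1$, the setting of [1, Thm. 5]. For triangular systems we allow any difference, without bounds on higher derivatives of the uncertainty (Theorem 2).
3. We prove that the order $\varepsilon^2$ is worst-case optimal among deterministic causal controllers (Theorem 3).

Several ingredients are borrowed. The first estimator stage is that of [1], and subtracting an error function from the barrier follows [1], [5]. Driving an observer with the worst-case disturbance is classical in $H_\infty$ control [16], [17]. Minimax certainty equivalence [18] also acts on a worst-case estimate, generally through an infinite-dimensional estimator. Update laws driven by the barrier gradient come from adaptive CBFs for constant parameters [19], [20], and projection is standard in adaptive control [21]. The step that makes these ideas work here is that any deviation of the uncertainty from its worst case helps the barrier enough to pay for the estimation error that it causes.

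Section II gives the preliminaries. Section III presents the estimator, the safety theorems, and the lower bound. Section IV treats two examples, and Section V concludes.

## II. Preliminaries

***Notation:*** Norms are Euclidean or induced. $B(o,r)$ is a closed ball, $(a)_+=\max\{a,0\}$, and $N_Z(z)$ is the normal cone of a convex set $Z$. Gradients are column vectors, and $L_{\hat f}h=\nabla h\cdot\hat f$.

We consider the uncertain system and measurement

$$\dot x=F(x,u)+\Delta,\qquad F(x,u)\triangleq\hat f(x)+\hat g(x)u,\qquad y=x+w. \tag{1}$$

Here $\hat f,\hat g$ are known $C^2$ functions, and $u$ lies in a compact convex set $U\subset\mathbb R^m$. The operating region $X\subset\mathbb R^n$ is closed and convex. All guarantees hold as long as $x(t)\in X$.

**Assumption 1.** Along the trajectory, $\Delta$ is Lipschitz in time with $\|\dot\Delta\|\le\delta_L$, and it lies in a known closed convex set $\mathcal D\subset B(0,\delta_b)$, where $\delta_b,\delta_L>0$. The noise $w$ is measurable with $\|w\|\le\varepsilon$. The estimators evaluate $F$ with a measurable additive error $s_n$, where $\|s_n\|\le\bar s$.

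As in [1], $\Delta$ may depend on $(t,x,u)$, and $\delta_L$ bounds its total derivative. The term $s_n$ is the noise model of [1], where $w=0$. We speak of *exact measurements* when $\varepsilon=\bar s=0$. Projecting $y$ onto $X$ does not increase $\|w\|$, so we take $y\in X$.

### A. Control Barrier Functions

Safety means $h(x)\ge0$. It is certified through a barrier $H$, which may be $h$ itself or may also depend on $\Delta$. We treat both cases by writing

$$\dot z=A(z,u)+Ev,\qquad \|v\|\le R,\qquad z\in Z,\qquad x=Cz, \tag{2}$$

with the following data.

| | $z$ | $Z$ | $A(z,u)$ | $Ev$ | $v$ | $R$ |
|---|---|---|---|---|---|---|
| Case I | $x$ | $X$ | $F(x,u)$ | $v$ | $\Delta$ | $\delta_b$ |
| Case II | $(x,\Delta)$ | $X\times\mathcal D$ | $(F(x,u)+\Delta,\,0)$ | $(0,v)$ | $\dot\Delta$ | $\delta_L$ |

Fix $\alpha>0$ and define

$$K\triangleq\{z\in Z:H(z)\ge0\},\qquad \Gamma(z,u,v)\triangleq\nabla H(z)\cdot\big(A(z,u)+Ev\big)+\alpha H(z).$$

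Thus $\Gamma=\dot H+\alpha H$ along (2).

**Definition 1 (Ideal barrier).** $H$ is an *ideal barrier with reserve* $\varrho\ge0$ if

$$\max_{u\in U}\ \min_{\|v\|\le R}\Gamma(z,u,v)\ge\varrho\qquad\text{for all }z\in K. \tag{3}$$

Since $u$ and $v$ enter $\Gamma$ through separate terms, the maximum and minimum commute. With $\varrho=0$, (3) is therefore the CBF condition for a controller that knows $x$ and $\Delta$. Nothing is required outside $K$.

**Assumption 2.** $H$ is $C^3$ near $Z$, and there are constants $\ell\ge1\ge c>0$ such that:

- (a) the norms of $\partial F/\partial x$, $\nabla H$, $\nabla^2H$, $\nabla_z\Gamma$, and $\nabla_z^2\Gamma$ are at most $\ell$ on $Z\times U\times B(0,R)$;
- (b) $\max\{H(z),\|E^\top\nabla H(z)\|\}\ge c$ on $K$.

For compact $X$, part (a) is automatic, and (b) says that $E^\top\nabla H\ne0$ wherever $H=0$ in $Z$. In Case I this is the usual condition $\nabla H\neq0$ on the boundary. In Case II it reads $\nabla_\Delta H\ne0$, which we verify for HOCBFs in Section III-C.

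*Remark 1.* Let $\mathcal D=B(0,\delta_b)$. Suppose that (3) with $\varrho=0$ fails at an interior point of $Z$ where $H=0$, and hold $v$ at the minimizer for that point. Then $\dot H$ is uniformly negative nearby, for all $u\in U$. Nearby states with small $H>0$ therefore leave $K$, even if the controller knows $\Delta$. Zero reserve is thus the least that one can ask on this part of the boundary.

### B. Matched and Unmatched Uncertainties

The function $h$ has IRD $r$ on a set if, on that set, $L_{\hat g}L_{\hat f}^ih=0$ for $i\le r-2$ and $L_{\hat g}L_{\hat f}^{r-1}h\neq0$. It has $\mathrm{DRD}\ge j$ if $\nabla L_{\hat f}^ih\cdot\Delta=0$ along all trajectories for $0\le i\le j-2$.

When $r=1$, one may take $H=h$, which is Case I. When $\mathrm{DRD}<r$, the last function of an HOCBF sequence contains $\Delta$, which leads to Case II. The controller then does not even know the value of the barrier.

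**Problem 1.** Given an ideal barrier, design a filter that uses only $y$, is always feasible, and keeps $H(z)\ge0$, with as small a reserve as possible.

## III. Main Result

We first construct the estimator and then derive the safety conditions and the lower bound.

### A. Uncertainty Estimator

The first stage is the estimator of [1] with gain $\lambda>0$, driven by $y$:

$$\tilde\Delta=\lambda y-\xi,\qquad \dot\xi=\lambda\big(F(y,u)+\tilde\Delta+s_n\big),\qquad \xi(0)=\lambda y(0). \tag{4}$$

**Lemma 1.** *Under Assumptions 1 and 2, for $t\ge t_0\ge0$,*

$$\|x-y\|+\|\Delta-\tilde\Delta\|\le d\triangleq\delta_b\mathrm e^{-\lambda t_0}+\frac{\delta_L}{\lambda}+(2\lambda+\ell+1)\varepsilon+\bar s. \tag{5}$$

*Proof.* The signal $\eta=\Delta-\lambda x+\xi$ satisfies $\|\eta(0)\|\le\delta_b+\lambda\varepsilon$ and

$$\dot\eta=-\lambda\eta+\dot\Delta+\lambda\big(F(y,u)-F(x,u)+\lambda w+s_n\big).$$

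Variation of constants gives $\|\eta\|\le\delta_b\mathrm e^{-\lambda t}+\delta_L/\lambda+(\lambda+\ell)\varepsilon+\bar s$. Finally, $\Delta-\tilde\Delta=\eta-\lambda w$. ∎

Put $\tilde z=y$ in Case I and $\tilde z=(y,\tilde\Delta)$ in Case II, so that $\|z-\tilde z\|\le d$. In Case I with $d\le\delta_b$, let

$$D(t)=B(0,\delta_b)\cap B(\Pi\tilde\Delta(t),d),$$

where $\Pi$ is the projection onto $B(0,\delta_b)$. Otherwise let $D(t)=B(0,R)$. In all cases $v(t)\in D(t)\subset B(0,R)$ for almost every $t\ge t_0$.

The second stage starts at $t_0$ and produces the *pessimistic estimate* $\hat z$:

$$\begin{aligned}
\dot{\hat z}&=A(\hat z,u)+E\hat v+C^\top s_n\\
&\quad+M^{-1}\big[kC^\top(y-C\hat z)-\beta+\kappa\,\mathrm{dz}(\tilde z-\hat z)+\mu\nabla H(\hat z)-\nu\big],\\
\hat v&\in\operatorname*{arg\,min}_{v'\in D(t)}\nabla H(\hat z)\cdot Ev',\qquad \beta\triangleq\nabla_z\Gamma(\hat z,u,\hat v).
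\end{aligned} \tag{6}$$

The signal $\hat v$ is the worst-case value of $v$, and $-\beta$ biases the estimate toward points where the constraint is harder to satisfy. The dead zone $\mathrm{dz}(b)=(1-d/\|b\|)_+\,b$, with $\mathrm{dz}(0)=0$, keeps $\hat z$ close to $\tilde z$. The last two terms are a projection that keeps $\hat z$ in $K$:

$$\hat z\in K,\qquad \nu\in N_Z(\hat z),\qquad \mu\ge0,\qquad \mu H(\hat z)=0. \tag{7}$$

A *solution* is an absolutely continuous $\hat z$ in $K$ that satisfies (6)–(7) almost everywhere, with measurable $u,\hat v,\nu$ and locally integrable $\mu$. The gains are

$$\theta=6\ell+1+\alpha+\frac{24\ell R}{c},\qquad k=16\ell\theta^3,\qquad \kappa=\frac{4\ell\theta(4R+1)}{d},$$

$$M=4\ell I\ \ \text{(Case I)},\qquad M=4\ell\begin{bmatrix}2\theta^2I&-\theta I\\-\theta I&I\end{bmatrix}\ \ \text{(Case II)}.$$

The reserve that we will need is

$$\rho\triangleq8\ell\theta\,(\theta^2\varepsilon^2+\bar s^2). \tag{8}$$

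It depends on neither $\lambda$ nor $d$.

Let $e=z-\hat z$ and $V=\tfrac12e^\top Me$, and define $\sigma\ge0$ by $V=2\ell\sigma^2$. Write $H_V\triangleq H(z)-V$.

**Lemma 2.** *Under Assumptions 1 and 2,*

$$\|e\|\le2\sigma,\qquad \sigma\le2\theta\|e\|,\qquad \tfrac\ell2\|e\|^2\le V. \tag{9}$$

*Moreover, almost everywhere along every solution,*

$$\dot V\le-\theta V+\rho+4\ell\sigma\|v-\hat v\|+\beta\cdot e-\kappa(\|e\|-2d)_+^2-\mu H_V. \tag{10}$$

*Proof.* In Case I, $\sigma=\|e\|$. In Case II, write $e=(e_x,e_\Delta)$, $p=\theta e_x$, and $q=e_\Delta-p$. Then

$$\sigma^2=\|p\|^2+\|q\|^2,\qquad Me=4\ell\big(\theta(p-q),\,q\big).$$

Since $\theta\ge1$, we have $\|e\|^2\le3\sigma^2$ and $\sigma^2\le3\theta^2\|e\|^2$. This proves (9). In both cases $\|E^\top Me\|\le4\ell\sigma$.

By (2) and (6),

$$\dot V=T+e^\top ME(v-\hat v)+\beta\cdot e-\kappa\,e\cdot\mathrm{dz}(\tilde z-\hat z)-\mu\nabla H(\hat z)\cdot e+\nu\cdot e,$$

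where, with $e_x=Ce$,

$$T=e^\top M\big(A(z,u)-A(\hat z,u)-C^\top s_n\big)-k\,e_x\cdot(e_x+w).$$

We first show that $T\le-\theta V+\rho$. Young's inequality gives

$$-k\,e_x\cdot(e_x+w)\le-8\ell\theta^3\|e_x\|^2+8\ell\theta^3\varepsilon^2. \tag{11}$$

Let $\delta F=F(x,u)-F(C\hat z,u)$, so that $\|\delta F\|\le\ell\|e_x\|$. In Case II, $\|\delta F\|\le\sigma/6$ because $\theta\ge6\ell$, and $\|p-q\|\le\sqrt2\sigma$. The first term of $T$ is then

$$4\ell\theta\,(p-q)\cdot(p+q+\delta F-s_n)\le4\ell\theta\big(\|p\|^2-\|q\|^2+\tfrac12\sigma^2+2\bar s^2\big),$$

where we used $\sqrt2/6\le1/4$ and $\sqrt2\sigma\bar s\le\sigma^2/4+2\bar s^2$. In Case I, the first term is at most

$$4\ell(\ell\sigma^2+\sigma\bar s)\le4\ell\theta\big(\tfrac12\sigma^2+\bar s^2\big).$$

In both cases, adding (11) gives $T\le-2\ell\theta\sigma^2+\rho=-\theta V+\rho$.

Next, put $b=\tilde z-\hat z$. Since $\|e-b\|\le d$,

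$$e\cdot\mathrm{dz}(b)\ge(\|b\|-d)_+^2\ge(\|e\|-2d)_+^2.$$

We have $\nu\cdot e\le0$ because $z\in Z$. Finally, if $\mu>0$ then $H(\hat z)=0$. Taylor's theorem on the convex set $Z$ and (9) then give

$$\nabla H(\hat z)\cdot e\ge H(z)-\tfrac\ell2\|e\|^2\ge H_V.$$

Collecting the terms proves (10). ∎

The next lemma is a standard property of strongly convex sets. It measures what the barrier gains when $v$ is not the worst case.

**Lemma 3.** *Let $D$ be an intersection of closed balls with radii in $(0,R]$, and let $\hat v$ minimize $a\cdot v$ over $D$. Then, for all $v\in D$,*

$$a\cdot(v-\hat v)\ge\frac{\|a\|}{2R}\|v-\hat v\|^2.$$

*Proof.* Assume $a\neq0$, and let $v_\tau=\hat v+\tau(v-\hat v)$ with $0<\tau<1$. For each ball $B(o,r)$ defining $D$,

$$\|v_\tau-o\|^2\le r^2-\tau(1-\tau)\|v-\hat v\|^2.$$

Hence $D$ contains the ball about $v_\tau$ of radius $\omega=\tau(1-\tau)\|v-\hat v\|^2/(2R)$. Comparing $\hat v$ with $v_\tau-\omega a/\|a\|$ gives $\tau\,a\cdot(v-\hat v)\ge\omega\|a\|$. Divide by $\tau$ and let $\tau\to0$. ∎

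### B. Pessimistic Estimation-Based Safety with CBFs

The safety constraint is the known-uncertainty constraint, evaluated at the estimate:

$$\Gamma(\hat z,u,\hat v)\ge\rho. \tag{12}$$

It is affine in $u$ and does not depend on which minimizer $\hat v$ is chosen.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use the estimator (4), (6), (7). Suppose that*

$$H(z(t_0))\ge32\ell\theta^2d^2, \tag{13}$$

*and let $\hat z(t_0)$ be a point of $K$ nearest to $\tilde z(t_0)$.*

1. *If $H$ is an ideal barrier with reserve $\varrho\ge\rho$, then (12) is satisfied by some $u\in U$ at every time.*
2. *Along every solution whose input satisfies (12), for $t\ge t_0$ and as long as $x(t)\in X$,*

$$H(z(t))\ge V(t)\ge0,\qquad \|z(t)-\hat z(t)\|\le16\theta d.$$

*With exact measurements, $\rho=0$ for every $\lambda>0$.*

*Proof.* Part 1 follows from (3), since $\hat z\in K$ and $\|\hat v\|\le R$.

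For part 2, (13) gives $z(t_0)\in K$, so $\|e(t_0)\|\le2d$. By (9), $\sigma(t_0)\le4\theta d$. Hence $V(t_0)\le32\ell\theta^2d^2$ and $H_V(t_0)\ge0$.

Taylor's theorem, (9), and (12) give

$$\begin{aligned}
\dot H(z)+\alpha H(z)&=\Gamma(z,u,\hat v)+\nabla H(z)\cdot E(v-\hat v)\\
&\ge\rho+\beta\cdot e-V+\nabla H(\hat z)\cdot E(v-\hat v)-2\ell\sigma\|v-\hat v\|.
\end{aligned}$$

When we subtract (10), the terms $\rho$ and $\beta\cdot e$ cancel. Lemma 3 then yields

$$\dot H_V\ge-\alpha H(z)+(\theta-1)V+Q+\mu H_V, \tag{14}$$

$$Q\triangleq\frac{\|E^\top\nabla H(\hat z)\|}{2R}\|v-\hat v\|^2-6\ell\sigma\|v-\hat v\|.$$

Consider a time at which $H_V<0$, that is, $H(z)<V$. We claim that $Q\ge-24\ell RV/c$. Assumption 2(b) leaves two possibilities.

- If $\|E^\top\nabla H(\hat z)\|\ge c$, completing the square gives $Q\ge-18\ell^2R\sigma^2/c=-9\ell RV/c$.
- If $H(\hat z)\ge c$, then $c\le H(z)+\ell\|e\|\le2\ell\sigma^2+2\ell\sigma$. Since $c\le1\le\ell$, this forces $\sigma\ge c/(4\ell)$. As $\|v-\hat v\|\le2R$, we get $Q\ge-12\ell R\sigma\ge-48\ell^2R\sigma^2/c=-24\ell RV/c$.

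By (14) and the choice of $\theta$, we have $\dot H_V\ge\mu H_V$ at almost every time with $H_V<0$. Suppose that $H_V(t_1)=0$ and $H_V<0$ on $(t_1,t_2]$. Then $H_V\exp(-\int_{t_1}^t\mu)$ is nondecreasing on $[t_1,t_2]$, which is a contradiction. Thus $H_V\ge0$ throughout.

For the error bound, $H_V\ge0$, $\|\beta\|\le\ell$, and (10) give

$$\dot V\le-\theta V+\rho+2\ell(4R+1)\sigma-\kappa(\|e\|-2d)_+^2.$$

Suppose $\sigma\ge8\theta d$. Then $\theta V\ge128\ell\theta^3d^2\ge\rho$, because $d\ge\varepsilon+\bar s$. By (9), we also have $\|e\|-2d\ge\sigma/(4\theta)$, so

$$\kappa(\|e\|-2d)_+^2\ge\frac{\kappa d\,\sigma}{2\theta}=2\ell(4R+1)\sigma.$$

Hence $\dot V\le0$ whenever $\sigma\ge8\theta d$. Since $\sigma(t_0)\le4\theta d$, we obtain $\sigma\le8\theta d$ and $\|e\|\le16\theta d$. ∎

Given a nominal input $\mathbf k_{\mathbf d}$, Theorem 1 leads to the pessimistic estimation-based safety filter, PE-CBF-QP:

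$$u^*=\operatorname*{arg\,min}_{u\in U}\ \|u-\mathbf k_{\mathbf d}\|^2\quad\text{s.t.}\quad\Gamma(\hat z,u,\hat v)\ge\rho. \tag{15}$$

The matched-uncertainty compensation of [1] can be included in $\mathbf k_{\mathbf d}$. Safety requires no rank condition on $\hat g$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $X$ compact, and let $S$ bound $\|A(z,u)+Ev\|$ on $Z\times U\times B(0,R)$. Take $\lambda>1$ and $t_0=(\ln\lambda)/\lambda$. If*

$$H(z(0))\ge\ell St_0+32\ell\theta^2d^2, \tag{16}$$

*then, for any input in $U$ on $[0,t_0]$, $H$ stays nonnegative on that interval and Theorem 1 applies afterward. In particular:*

1. *With exact measurements, zero reserve suffices, and every initial state with $H(z(0))>0$ satisfies (16) for all large $\lambda$.*
2. *If $\bar s\le\varepsilon$ and $\lambda=\varepsilon^{-1/2}$, then as $\varepsilon\to0$ the reserve is $O(\varepsilon^2)$, the estimation error is $O(\sqrt\varepsilon)$, and the margin (16) is $O(\sqrt\varepsilon\ln(1/\varepsilon))$.*

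*Proof.* Since $|\dot H|\le\ell S$, (16) implies that $H\ge32\ell\theta^2d^2$ on $[0,t_0]$. The orders follow from (5), (8), and $\mathrm e^{-\lambda t_0}=1/\lambda$. ∎

The order $\sqrt\varepsilon$ is the best possible accuracy for differentiating a noisy signal with bounded second derivative [22]. The reserve is of the order of its fourth power.

*Remark 2 (Conservatism).* The function $\Gamma$ is $\ell$-Lipschitz in $z$ and in $v$, and $\|\hat v-\Delta\|\le2d$ in Case I. By the error bound, (15) returns $\mathbf k_{\mathbf d}\in U$ unchanged whenever it satisfies the known-uncertainty constraint at the true state with slack $\rho+18\ell\theta d$. That constraint uses the true $\Delta$ in Case I and the worst $\dot\Delta$ in Case II.

*Remark 3 (Existence of solutions).* Theorem 1 holds for every solution. For existence, assume the hypothesis of its first part, and suppose that each $z\in Z$ with $H(z)=0$ has some $z'\in Z$ with $\nabla H(z)\cdot(z'-z)>0$.

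Under this constraint qualification, the vectors $\nu-\mu\nabla H$ in (7) form the polar of the convex tangent cone of $K$. This cone field has a closed graph, and $\mu$ is locally bounded by a multiple of $\|\nu-\mu\nabla H\|$. Projecting the uncorrected velocity onto the tangent cone in the $M$-metric is therefore an admissible, locally bounded correction. The right side of (6) is affine in $u$, $\hat v$, and this correction.

Local existence for given signals $\Delta,w,s_n$ now follows from the viability theorem [23, §5]. It provides a solution in a closed set when the velocity sets are convex, compact, locally bounded, measurable in time, upper semicontinuous in the state, and meet the tangent cone. If (15) is discontinuous, it is understood in the Krasovskii sense, which preserves (12).

### C. Pessimistic Estimation-Based Safety with HOCBFs

Let $h$ have IRD $r\ge2$. Let $\alpha_1,\dots,\alpha_{r-1}$ be smooth extended class-$\mathcal K_\infty$ functions, and put $\phi_0=h$. We consider two settings.

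**(a) Difference at most one.** Suppose $\mathrm{DRD}\ge r-1$. Following [1], define

$$\begin{aligned}
\phi_i&=L_{\hat f}\phi_{i-1}+\alpha_i(\phi_{i-1}),\qquad 1\le i\le r-2,\\
\phi_{r-1}&=L_{\hat f}\phi_{r-2}+\alpha_{r-1}(\phi_{r-2})+\nabla L_{\hat f}^{r-2}h\cdot\Delta.
\end{aligned} \tag{17}$$

**(b) Any difference.** Suppose $x=(x_1,\dots,x_r)$ with vector blocks, $h=h(x_1)$, and

$$\dot x_i=f_i(x_1,\dots,x_{i+1})+\Delta_i\ \ (i<r),\qquad \dot x_r=f_r(x)+g_r(x)u+\Delta_r.$$

The uncertainty may act on every block, so the difference can be $r-1$. We apply a worst-case recursion of the kind used in [14] to the extended state $(x,\Delta)$:

$$\phi_i=\nabla_x\phi_{i-1}\cdot(\hat f+\Delta)-\delta_L\|\nabla_\Delta\phi_{i-1}\|+\alpha_i(\phi_{i-1}),\qquad 1\le i\le r-1. \tag{18}$$

**Theorem 2.** *Let Assumption 1 hold with $X$ compact. Let $\hat f,\hat g,h$ be smooth, with IRD $r\ge2$ on a neighborhood of $X$. In setting (a) or (b), take $H=\phi_{r-1}$ in Case II.*

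1. *Assumption 2 holds. Hence (15) is always feasible if $H$ is an ideal barrier with reserve at least $\rho$.*
2. *Suppose that (13) holds, the estimator is initialized as in Theorem 1, and $\phi_i(z(t_0))\ge0$ for all $i$. Then every input satisfying (12) keeps all $\phi_i$ nonnegative, including $h$, as long as $x(t)\in X$.*
3. *In setting (b), $H$ is an ideal barrier with any prescribed reserve $\varrho$ if $U$ contains a sufficiently large ball about the origin.*

*Proof.* We show in each setting that $H$ is smooth, that $\nabla_\Delta H\ne0$ on $Z$, and that along trajectories

$$\dot\phi_{i-1}\ge\phi_i-\alpha_i(\phi_{i-1}),\qquad 1\le i\le r-1. \tag{19}$$

In setting (a), each $\phi_i$ with $i\le r-2$ equals $L_{\hat f}^ih$ plus a smooth function of $h,\dots,L_{\hat f}^{i-1}h$. The conditions on IRD and DRD therefore give (19) with equality. Also, $\nabla_\Delta H=\nabla L_{\hat f}^{r-2}h$. At any point of $X$, some column $\hat g_j$ of $\hat g$ has $L_{\hat g_j}L_{\hat f}^{r-1}h\neq0$. Since $L_{\hat g_j}L_{\hat f}^{r-2}h\equiv0$ nearby,

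$$L_{[\hat f,\hat g_j]}L_{\hat f}^{r-2}h=-L_{\hat g_j}L_{\hat f}^{r-1}h\ne0.$$

Thus $\nabla_\Delta H\ne0$.

In setting (b), define the row vectors $a_0=\partial h/\partial x_1$ and $a_i=a_{i-1}\,\partial f_i/\partial x_{i+1}$. Since $a_{r-1}g_r=L_{\hat g}L_{\hat f}^{r-1}h\ne0$, none of them vanishes. We claim that $\phi_i$ is smooth, depends only on $x_1,\dots,x_{i+1}$ and $\Delta_1,\dots,\Delta_i$, and satisfies

$$\frac{\partial\phi_i}{\partial x_{i+1}}=a_i,\qquad \frac{\partial\phi_i}{\partial\Delta_i}=a_{i-1}\quad\text{(the latter for }i\ge1).$$

This is clear for $i=0$. Assume it for $i-1$. The vector $\nabla_\Delta\phi_{i-1}$ is then identically zero if $i=1$ and nowhere zero otherwise, so its norm is smooth. The variables $x_{i+1}$ and $\Delta_i$ enter (18) only through $a_{i-1}(f_i+\Delta_i)$, and later blocks do not enter. This proves the claim, and hence $\nabla_\Delta H\ne0$. For $i\le r-1$, the function $\phi_{i-1}$ does not depend on $x_r$, so its derivative contains no input. Inequality (19) now follows from $\|\dot\Delta\|\le\delta_L$.

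Compactness of $Z$ gives Assumption 2, which proves part 1.

For part 2, Theorem 1 gives $\phi_{r-1}\ge0$. If $\phi_i\ge0$ throughout, then (19) shows that $\dot\phi_{i-1}\ge0$ whenever $\phi_{i-1}<0$. Hence $\phi_{i-1}$ cannot become negative, and downward induction applies.

For part 3, the coefficient of $u$ in $\Gamma$ is $a_{r-1}g_r$. Its norm is bounded away from zero on $X$, and the remaining terms of $\Gamma$ are bounded. ∎

*Remark 4 (Comparison with [1]).* Take a linear final class-$\mathcal K$ function. The cone constraint of [1, Thm. 5] implies $\min_v\Gamma\ge0$ for every $\Delta$ in the error ball, including its center. Feasibility of that SOCP for all estimates in $K$ therefore implies (3) with $\varrho=0$, which is all that we need with exact measurements.

The price is the smoothness in Assumption 2, a convex operating region, up to $2n$ further estimator states, and the initial margin (13). An initial margin is also required in [1, Thm. 4]. In Case I with exact measurements, zero reserve is elementary, since one can minimize over $D(t)$ at the true state. The substance of Theorem 1 lies in Case II and in the dependence on the noise.

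### D. Optimality of the Quadratic Reserve

Let $|u|\le1$, $\delta_L=1$, $\bar s=0$, and $\alpha=1$, with the whole state space as operating region. Consider

$$\dot x_1=x_2+\Delta_1,\qquad \dot x_2=1+\varrho+u\sin x_3-\sin^2x_3+\Delta_2,\qquad \dot x_3=\Delta_3. \tag{20}$$

We use one instance for each case.

- **Instance I.** Omit $x_1$ and $\Delta_1$. Take $H=h=x_2$, $\delta_b=1$, and $\mathcal D=B(0,1)$.
- **Instance II.** Take $h=x_1$, $H=\dot h=x_2+\Delta_1$, and $\mathcal D=\{\Delta:\Delta_2=0,\ \|\Delta\|\le\delta_b\}$.

Since $|\sin x_3|\ge\sin^2x_3$, both barriers are ideal with reserve $\varrho$. Assumption 2 holds with $\ell=3$ and $c=1$, and $R=1$, whatever the values of $\varrho$ and $\delta_b$. By Theorem 1, an absolute constant times $\varepsilon^2$ is a sufficient reserve.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0\le\varrho\le\varepsilon^2/1000$, and fix any initial state with $x_3(0)=0$. In Instance II, let $\delta_b$ exceed a threshold that depends only on $\varepsilon$ and $x(0)$. In both instances, for every deterministic causal map from $y$ to measurable inputs, there are signals $\Delta,w$ satisfying Assumption 1 for which $h$ becomes negative.*

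*Proof.* Let $a=\varepsilon/21$. Divide time into periods of length $2\pi$, with local time $\tau$. In each period we choose a sign and set

$$\Delta_3=\pm a\sin\tau,\qquad\text{so that}\qquad x_3=\pm a(1-\cos\tau).$$

Both signals vanish at the ends of the period.

In Instance I, set $\Delta_2=-\sqrt{1-a^2\sin^2\tau}$. Then $\|\Delta\|=1$ and $\|\dot\Delta\|\le a/\sqrt{1-a^2}\le1$. In Instance II, set $\Delta_1(0)=0$ and $\dot\Delta_1=-\sqrt{1-a^2\cos^2\tau}$. Then $\|\dot\Delta\|=1$ and $\|\Delta(t)\|\le t$.

Within a period, let $y$ be the average of the two trajectories that start from the current state with the two signs and a common input. The term $u\sin x_3$ cancels in this average, so $y$ does not depend on the input applied during the period.

Each trajectory differs from $y$ by at most $2a$ in $x_3$, by at most $2\pi a$ in $x_2$, and by at most $2\pi^2a$ in $x_1$. Hence, for either sign,

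$$\|w\|\le2a\sqrt{1+\pi^2+\pi^4}\le21a=\varepsilon.$$

The controller receives the same measurements for both signs and therefore applies the same input. Choose the sign for which $\int u\sin x_3\,d\tau\le0$.

We use $1-\sqrt{1-b}\le b$ on $[0,1]$, and $\sin^2x_3\ge\frac23x_3^2$ for $|x_3|\le1$. Since $\int_0^{2\pi}(1-\cos\tau)^2d\tau=3\pi$, the change of $H$ over one period is at most

$$2\pi\varrho+\pi a^2-2\pi a^2\le-\gamma,\qquad \gamma\triangleq\pi\varepsilon^2\Big(\frac1{441}-\frac1{500}\Big)>0.$$

Also $\dot H\le3$, so

$$H(t)\le x_2(0)+6\pi-\gamma\lfloor t/(2\pi)\rfloor.$$

In Instance I, $h=H$ becomes negative. In Instance II, $h=x_1(0)+\int_0^tH$ is negative at the end of some period, at a time $T^*$ that depends only on $\varepsilon$ and $x(0)$. Take $\delta_b\ge T^*$ and hold $\Delta$ constant afterward. ∎

## IV. Examples

Both examples are analytical.

### A. Elastic Actuator with Relative Degree Difference Two

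The elastic actuator of [1] has the form

$$\dot x_1=x_2,\quad \dot x_2=f_2(x_1,x_3)+\Delta_2,\quad \dot x_3=x_4,\quad \dot x_4=f_4(x_1,x_3)+u/J_m+\Delta_4.$$

Here $\partial f_2/\partial x_3=k_s/I_L$, where $k_s$ is the spring stiffness, and $I_L$ and $J_m$ are the load and motor inertias. A limit $h=x_1-x_{\min}$ on the load angle has IRD 4 and DRD 2, so [1, Thm. 5] does not apply. Take

$$\phi_1=x_2+\alpha h,\qquad \phi_2=f_2+\Delta_2+2\alpha x_2+\alpha^2h,$$

$$H=\phi_3=\frac{\partial f_2}{\partial x_1}x_2+\frac{k_s}{I_L}x_4+2\alpha(f_2+\Delta_2)+\alpha^2x_2-\delta_L+\alpha\phi_2.$$

This is (18) with the absent components $\Delta_1,\Delta_3$ omitted. Direct differentiation gives (19) and $\|\nabla_\Delta H\|=3\alpha$. The coefficient of $u$ in $\Gamma$ is $k_s/(I_LJ_m)$. Under Assumption 1, the conclusions of Theorem 2 thus hold on any compact convex $X$, with no bound on $\ddot\Delta$.

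### B. Mobile Robot at Its Actuation Limit

Consider a planar robot in a known vortex and an unknown current:

$$\dot x=Jx+u+\Delta,\qquad \|u\|\le\bar u,\qquad \|\Delta\|\le2,\qquad \|\dot\Delta\|\le1,$$

where $J$ is the rotation by $90^\circ$. Measurements are exact, $X=B(0,4)$, and the robot must keep $\|x\|\le3$.

No controller succeeds if $\bar u<1$. Indeed, let $\Delta=\mathrm e^{Jt}(1,0)^\top$. Then $\frac{d}{dt}(\Delta\cdot x)=\Delta\cdot u+1\ge1-\bar u$, so $x$ is unbounded.

Now let $\bar u=1$. Put $\zeta=x-J\Delta$ and $H=(1-\|\zeta\|^2)/2$. Then $\dot\zeta=J\zeta+u-J\dot\Delta$, and

$$\min_{\|v\|\le1}\Gamma=-\zeta\cdot u-\|\zeta\|+\alpha H,\qquad \|\nabla_\Delta H\|=\|\zeta\|.$$

Hence $H$ is an ideal barrier with zero reserve, and Assumption 2 holds. The condition of Remark 3 holds with $z'=(J\Delta,\Delta)$. Since $H\ge0$ implies $\|x\|\le3$, the state never leaves $X$. By Corollary 1, for every initial state with $H>0$, the filter (15) with a sufficiently large finite gain keeps the robot safe for all time. It does so with the least input bound that any controller can use.

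At $\bar u=1$, three customary constraints are each infeasible somewhere, whatever the gain.

1. *A barrier of $x$ alone with a bounded safe set*, as in [1, Thms. 3–4]. At the point of the set farthest from the origin, the normal is radial. The current $\Delta=2x/\|x\|$ then gives $\dot h<0$ for every admissible input.

2. *The barrier inequality imposed on the safe part of an error ball*, the principle behind [1, Thm. 5] and [9]. Let the ball be centered at $\tilde\Delta=0$ and contain $B(0,b)$, where $0<b<1$. Take $x=(\sqrt{1-b^2},0)$. Both values $\Delta=(\pm b,0)$ give $H=0$. Averaging their two inequalities gives $-\sqrt{1-b^2}\,u_1\ge1$, which is impossible.

3. *A barrier on the first-stage estimate*, in the manner of [7]. With $\tilde\zeta=x-J\tilde\Delta$,
$$\dot{\tilde\zeta}=J\tilde\zeta+u+(I-\lambda J)(\Delta-\tilde\Delta).$$
Over the steady-state error ball of radius $1/\lambda$, the last term fills a disc of radius $\sqrt{1+\lambda^{-2}}>1$. The robust CBF condition therefore fails on the boundary of every disc $\|\tilde\zeta\|\le\mathrm{const}$.

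## V. Conclusions and Future Work

We moved the protection against estimation error from the safety constraint into the estimator. For a smooth nondegenerate barrier and Euclidean uncertainty bounds, the resulting filter inherits feasibility from the known-uncertainty problem and is safe from an explicit initial margin. It needs no reserve with exact measurements. With noise it needs a reserve of order $\varepsilon^2$, which is optimal in the worst case. The method covers HOCBFs with relative degree difference at most one, and triangular systems with any difference.

The gains were chosen to keep the proofs short and are conservative, so tuning and experiments remain to be done. Our results do not cover several simultaneous barriers, or barriers that depend on $\Delta$ while $\nabla_\Delta H$ vanishes on part of the boundary.
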